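# Graph-Only Message Passing Pays an Exact Price for Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seddik, Wu, Lutzeyer and Vazirgiannis studied the robustness of Graph Convolutional Networks (GCNs) through a deterministic equivalent for the node features after one convolution on a dense stochastic block model. We extend their theorem to general message passing operators and to graphs of bounded or growing degree, and we obtain the phase transition and the label alignment of the leading eigenvector. In the original setting the answer has a closed form, which corrects the informative part of the published formula. We then determine which phase diagrams can occur. Consider a compact set of scenarios, each with a graph strength $\lambda$ and a feature strength $\theta$, and let $c$ be the ratio of features to nodes. A single operator built from the graph alone is informative in all scenarios if the minimal energy of the set for the kernel $c\theta\theta'/(1-\lambda\lambda')$ exceeds one. If the energy is below one, no such operator exists. Serving all $\lambda\in[0,\bar\lambda]$ therefore costs a factor in feature strength that is asymptotic to $\sqrt{\log(1/(1-\bar\lambda))/2\pi}$ as $\bar\lambda\to1$. The cost disappears when the operator may depend on the node feature kernel.

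## 1 INTRODUCTION

A GCN (Kipf and Welling, 2017) multiplies the node features by an operator built from the graph before it applies a learned map. This helps when the graph reflects the classes, and it can destroy information when the graph is noisy. The quality of the graph is rarely known in advance, so one would like an operator that performs well over a range of noise levels.

Seddik et al. (2022) made this question accessible to random matrix theory by drawing the weights of the GCN at random. Their main theorem is a deterministic equivalent for the resolvent of $\tilde X\tilde X^\top$, where $\tilde X$ holds the features after one convolution on a dense graph. They deduce that the leading eigenvector loses the labels when the graph is pure noise, and they recommend a node feature kernel as a remedy. Their theorem does not locate the phase transition, and it covers neither other operators nor sparse graphs. It thus leaves open whether a better graph operator could do the work of the kernel.

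We make three contributions. **(i)** We obtain the deterministic equivalent, the threshold and the alignment for general operators, at bounded and at growing degree. For one convolution the formulas are explicit, and they correct the label-dependent term in the theorem of Seddik et al. **(ii)** We find, up to a boundary case, exactly which sets of scenarios one graph-only operator can serve. The impossibility half holds for every function of the graph. **(iii)** We compute the resulting price of robustness, show that it is unbounded, and show that access to the node feature kernel removes it.

Section 2 discusses earlier work. Section 3 states the results with short sketches, and Section 4 lists what remains open. Complete proofs are in the Supplementary Material.

## 2 RELATED WORK

One branch of the literature studies *graph convolutions on the contextual stochastic block model*. Baranwal et al. (2023), Wang et al. (2024), Vinas and Amini (2024) and Chen et al. (2026) prove separability, recovery and rate bounds for several convolutions. In the proportional regime considered here, Shi et al. (2024) and Duranthon and Zdeborová (2025) predict the errors of trained linear GCNs by methods of statistical physics. These works analyse particular families of architectures.

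A second branch concerns the *limits of inference*. In our notation, the weak recovery threshold is $\lambda^2+c\theta^2=1$. Deshpande et al. (2018) established it at large degree and in a Gaussian model, and Lu and Sen (2023) at bounded degree. Gong et al. (2026) treat several sparse graphs, and Yang et al. (2026) give sharp spectral methods for multi-view Gaussian models. For one scenario our criterion reduces to this known threshold. Our subject is what one operator can do in many scenarios at once. The closest idea we know is due to Le Minh (2026). In an estimation problem at the recovery boundary, that work represents population laws by unit vectors whose inner products govern weighted cycle counts.

Our tools come from *spiked random matrices* (Baik et al., 2005; Paul, 2007; Benaych-Georges and Nadakuditi, 2011; Bai and Yao, 2012). Belinschi et al. (2021) give a general theory of outliers for polynomials in Wigner or invariant ensembles. Theorem 1 below assembles classical sample covariance results around the multiplicative model of Seddik et al., and the new content lies mainly in its consequences. Optimising one spectral threshold by a change of variable and the Cauchy–Schwarz inequality is an idea of Mondelli and Montanari (2019) and Luo et al. (2019); see also Hong et al. (2023). Distance matrices, which we use at bounded degree, were analysed by Stephan and Massoulié (2019).

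## 3 ANALYSIS OF THE RANDOM GCN

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Limits are in probability unless stated otherwise. The random GCN with operator $S\in\mathbb R^{n\times n}$ computes $\sigma(\tilde XW)$, where $\tilde X=SX$ and $W$ is Gaussian. As in the main theorem of Seddik et al., the object of study is
$$Q(z)=(zI-\tilde X\tilde X^\top)^{-1}.$$
Their resolvent is $-Q(-z)$. Let $y\in\{-1,1\}^n$ be the labels and $\bar y=y/\sqrt n$. Let $\ell_1$ be the largest eigenvalue of $\tilde X\tilde X^\top$ and $\hat y$ a corresponding unit eigenvector. The *alignment* is $|\bar y^\top\hat y|^2$.

**Assumption 1 (Node features).** $X=y\mu^\top/\sqrt p+Z$, where $\mu\in\mathbb R^p$ is deterministic. The matrix $Z\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/p)$ entries and is independent of the labels and the graph.

**Assumption 2 (Graph structure).** The adjacency matrix $A$ is symmetric with zero diagonal. Given $y$, its entries above the diagonal are independent Bernoulli variables with parameters
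$$\frac{d+\varsigma\,\Omega_{y_iy_j}}{n}\in(0,1),\qquad \varsigma=\sqrt{d(1-\varrho)}.$$
Here $\Omega$ is a fixed symmetric $2\times2$ matrix and $d/n\to\varrho\in[0,1)$. Either $d$ is constant (*bounded degree*) or $d\to\infty$ (*growing degree*).

**Assumption 3 (Growth rate).** We have $p/n\to c\in(0,\infty)$ and $\|\mu\|^2/c\to\theta\in[0,\infty)$. The class proportions converge almost surely to constants in $(0,1)$.

Put
$$\tilde A=\frac1\varsigma\Big(A-\frac dn\mathbf 1\mathbf 1^\top\Big),\qquad M=\frac1n(\Omega_{y_iy_j})_{i,j}.$$
In the *symmetric model* $\mathbb P_\lambda$ the labels are i.i.d. uniform and $\Omega_{ab}=\lambda ab$, so that $M=\lambda\bar y\bar y^\top$.

**Remark 1.** Seddik et al. take $d=q^2n$. Their operator is $\sqrt{q^2(1-q^2)}\,\tilde A$ up to a vanishing diagonal term, and $\theta=\gamma_f/c$. Their Assumption 5 corresponds to a diagonal $\Omega$, while their proof uses $M=\lambda\bar y\bar y^\top$ with $\lambda=\gamma_g/\sqrt{q^2(1-q^2)}$. We cover both.

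### 3.1 Spectral Behaviour of $\tilde X\tilde X^\top$ for a General Operator

Let $S\neq0$ be such that $(S,y)$ is independent of $Z$. It need not be symmetric. With $R(w)=(wI-SS^\top)^{-1}$, define
$$\psi_n(w)=w+\frac wp\operatorname{Tr}(S^\top RS),\qquad \alpha_n(w)=\bar y^\top S^\top RS\bar y,$$
$$\beta_n(w)=\bar y^\top RS\bar y,\qquad\gamma_n(w)=\bar y^\top R\bar y.$$
The derivative $\psi_n'=1-\frac1p\|S^\top RS\|_F^2$ has a unique zero $w_n>\|S\|^2$, and $w_n\le(1+\sqrt{n/p})\|S\|^2$.

**Assumption 4 (Regularity of $S$).** There is a constant $w_0\in(0,\infty)$ with $w_n\to w_0$. On $(w_0,\infty)$ the four functions converge to deterministic limits $\psi,\alpha,\beta,\gamma$.

We then call $S$ *regular*. Values at $w_0$ are limits from the right. By compactness of the underlying spectral measures, every deterministic sequence $(S,y)$ with $\|S\|=1$ has a regular subsequence.

We write $Q\leftrightarrow\bar Q$ if $a^\top(Q-\bar Q)b\to0$ and $\frac1n\operatorname{Tr}D(Q-\bar Q)\to0$ for all vectors $a,b$ and matrices $D$ of bounded norm that depend at most on the labels.

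**Theorem 1.** *Under Assumptions 1, 3 and 4, put $\theta_c=1/\alpha(w_0)\in[0,\infty]$.*

*(i) For non-real $z$, let $w$ be the unique solution of $\psi(w)=z$ in the same half-plane as $z$. Then*
$$Q(z)\leftrightarrow\frac wz\Big(R(w)+\frac{\theta\,R(w)S\bar y\bar y^\top S^\top R(w)}{1-\theta\alpha_n(w)}\Big).\tag{1}$$

*(ii) If $\theta>\theta_c$, let $w_1>w_0$ solve $\theta\alpha(w_1)=1$. Then $\ell_1\to\psi(w_1)>\psi(w_0)$ and*
$$|\bar y^\top\hat y|^2\to\frac{w_1\psi'(w_1)}{\psi(w_1)}\cdot\frac{\beta(w_1)^2}{|\alpha'(w_1)|}.\tag{2}$$
*If $\theta\le\theta_c$, then $\ell_1\to\psi(w_0)$.*

*(iii) For every $w>w_0$ with $\theta\alpha(w)<1$,*
$$|\bar y^\top\hat y|^2\le\frac{(w-w_0)\gamma(w)}{1-\theta\alpha(w)}+o(1).\tag{3}$$
*In particular, the alignment vanishes if $\theta<\theta_c$ and $\gamma(w_0)<\infty$.*

*The conclusions hold almost surely if the limits in Assumption 4 do. Part (i) needs only that $\|S\|$ is bounded and that the eigenvalue distribution of $SS^\top$ converges.*

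*Sketch of proof.* After a rotation of feature space, $\tilde X\tilde X^\top$ is asymptotically a sample covariance matrix with population $S(I+\theta\bar y\bar y^\top)S^\top$. See Appendix B. ∎

For symmetric $S$ we have $w\gamma=1+\alpha$, so $\theta<\theta_c$ already implies $\gamma(w_0)<\infty$.

### 3.2 Spectral Behaviour on the Stochastic Block Model

The right side of (1) still depends on the graph. To evaluate it, let
$$\nu_\lambda(dx)=\frac{\sqrt{(4-x^2)_+}\,dx}{2\pi(1+\lambda^2-\lambda x)}+\mathbf 1_{|\lambda|>1}(1-\lambda^{-2})\,\delta_{\lambda+1/\lambda}(dx).$$
Thus $\nu_0$ is the semicircle law. Let $(\omega_k,v_k)_{k=1,2}$ be orthonormal eigenpairs of $M$ on the span of the two class indicators. For a function $\phi$, set
$$[\phi]=\nu_0(\phi)I+\sum_{k=1}^2\big(\nu_{\omega_k}(\phi)-\nu_0(\phi)\big)v_kv_k^\top .$$

At bounded degree, call a matrix function $B$ of the graph *local* if it has two properties. First, $\|B\|$ is bounded uniformly over finite graphs. Second, for some $r$, the entry $B_{ij}$ vanishes when $j$ is outside the $r$-ball around $i$, and otherwise depends only on the isomorphism type of this ball with $i,j$ marked. A uniform norm limit of local matrices is *quasi-local*. Examples are continuous functions of the usual GCN operator $\hat A=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the degree matrix of $A+I$.

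**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) At growing degree, let $S=f(\tilde A)$ with $f$ bounded, continuous and not identically zero on $[-2,2]$. Then*
$$\psi(w)=w+\frac wc\,\nu_0\Big(\frac{f^2}{w-f^2}\Big),\qquad \alpha(w)=\lim\bar y^\top\Big[\frac{f^2}{w-f^2}\Big]\bar y.$$
*The limits $\beta$ and $\gamma$ are given by the formula for $\alpha$ with numerators $f$ and $1$. With $z,w$ as in (1),*
$$Q(z)\leftrightarrow\frac wz\left(\Big[\frac1{w-f^2}\Big]+\frac{\theta}{1-\theta\alpha(w)}\Big[\frac f{w-f^2}\Big]\bar y\bar y^\top\Big[\frac f{w-f^2}\Big]\right).\tag{4}$$
*If $d/\log n\to\infty$, then $f$ need not be bounded, $S$ is regular, and all limits are almost sure.*

*(b) At bounded degree, every local $B$ satisfies*
$$\frac1n\operatorname{Tr}B\to\mathbb E B_{oo},\qquad\bar y^\top B\bar y\to\mathbb E\sum_vB_{ov}y_oy_v,\tag{5}$$
*where the right sides refer to the limiting labelled Poisson tree with root $o$. For quasi-local $S$, the four functions converge for large $w$, with limits determined by (5), and (1) holds. If $\|S\|$ also converges to a positive constant, as for $S=\hat A^L$, then $S$ is regular.*

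*Sketch of proof.* Part (a) follows from an isotropic semicircle law and part (b) from local convergence. See Appendix C. ∎

For a single convolution all quantities are explicit.

**Corollary 3 (Case $S=\tilde A$).** *Let Assumptions 1–3 hold with $d/\log n\to\infty$. The graph may also be directed, with all off-diagonal entries independent. Let $\tau=\tau(z)$ be the solution of*
$$z\tau=(1+\tau)^2(1+\tau/c)$$
*that is analytic off $[0,\infty)$ and satisfies $\tau\sim1/z$ at infinity. Almost surely,*
$$Q(z)\leftrightarrow\frac{1+\tau}z\Big(I-\tau M^2-\frac{\theta\tau(1+\tau)}{1-\theta\tau}M\bar y\bar y^\top M\Big)^{-1}.\tag{6}$$
*Suppose that $M=\lambda\bar y\bar y^\top$ and $\theta>0$, and put $s=(1+\lambda^2)(1+\theta)-1$. If $cs(s-1)<2$, the alignment vanishes. If $cs(s-1)>2$, then*
$$\ell_1\to\frac{(1+s)^2(1+cs)}{cs^2},\qquad|\bar y^\top\hat y|^2\to\frac{\lambda^2(1+\theta)\,\big(cs(s-1)-2\big)}{s^2(1+cs)}.$$

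**Remark 2 (Comparison with the original theorem).** Take $M=\lambda\bar y\bar y^\top$ and $\kappa=\tau/(1+\tau)$. In our normalisation, both (6) and Theorem 1 of Seddik et al. give $\bar y^\top Q(z)\bar y$ a limit of the form $\frac{1+\tau}z\big(1-\lambda^2(1+\theta)\chi\big)^{-1}$. The respective values of $\chi$ are
$$\frac{\kappa}{1-(1+\theta)\kappa}\qquad\text{and}\qquad\frac{\kappa+\kappa^2}{1-\theta\kappa}.$$
They differ at order $\kappa^3$, so the published formula needs correction when $\lambda\ne0$. The last step of its proof tests a deterministic equivalent against a vector that depends on the same graph noise. The bulk law, and the vanishing alignment at $\lambda=0$, are unaffected.

**Remark 3 (Random graphs).** Under $\mathbb P_0$, let $S$ be a symmetric regular function of the graph with limiting eigenvalue law $\rho\ne\delta_0$. The labels are independent of $S$, so $\beta(w)=\int x(w-x^2)^{-1}\rho(dx)$. By (2), the alignment vanishes for all $\theta>\theta_c$ exactly when $\rho$ is symmetric. The total loss of feature information found by Seddik et al. thus occurs for odd powers of $\tilde A$. It occurs neither for $\tilde A^2$ nor, at bounded degree, for $\hat A$.

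### 3.3 Attainable Phase Diagrams

From now on we work in the symmetric model, with $c$ and the degree sequence $d=d_n$ fixed. At bounded degree, all values of $\lambda$ are understood to satisfy $|\lambda|<\sqrt d$.

Random perturbations act simply on $\lambda$. Suppose that each pair of nodes is resampled, with probability $t$, from the Erdős–Rényi law of the same density. This deletes and inserts edges at equal rates and turns $\lambda$ into $(1-t)\lambda$.

A *scenario* is a pair $(\lambda,\theta)$ with $\theta>0$. A *graph-only operator* is any sequence of maps $A\mapsto S\ne0$. It may be designed for a given set of scenarios, but it is not told which one holds. An operator is *informative* in a scenario if $\mathbb P(|\bar y^\top\hat y|^2\ge\delta)\to1$ for some $\delta>0$.

The next theorem says that reciprocal threshold curves lie in a ball of the Hardy space of the unit disc, and that the radius is sharp.

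**Theorem 4.** *(a) Let a graph-only operator be regular at every $\lambda$ in a set $\Lambda\subset(-1,1)$. Then there are real coefficients $F_k$ with*
$$\frac1{\theta_c(\lambda)}=\sum_{k\ge0}F_k\lambda^k\quad(\lambda\in\Lambda),\qquad\sum_{k\ge0}F_k^2\le c.$$

*(b) Let $F(\lambda)=\sum_kF_k\lambda^k$ be a real polynomial with $\sum_kF_k^2<c$, and let $\Lambda$ be bounded. There is a graph-only operator $S_F\succeq0$ that is regular at every $\lambda\in\Lambda$, with $w_0=1$, with $\psi$ independent of $\lambda$, and with $1/\theta_c(\lambda)\ge F(\lambda)$. It is informative whenever $\theta>\theta_c(\lambda)$.*

For example, $S=I$ ignores the graph and has threshold $1/\sqrt c$. A regular operator that matches this threshold on a random graph has $F_0=\sqrt c$, so all its other coefficients vanish. Its threshold then gains nothing from any graph with $|\lambda|<1$.

For a set $\mathcal K$ of scenarios, define the energy
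$$\mathcal E(\mathcal K)=\inf\ \sum_{i,j}m_im_j\frac{c\,\theta_i\theta_j}{1-\lambda_i\lambda_j}.\tag{7}$$
The infimum runs over finite families $(\lambda_j,\theta_j)\in\mathcal K$ with $|\lambda_j|<1$ and over probability vectors $m$, with $\inf\emptyset=\infty$. Our main result requires no regularity, locality or norm bound.

**Theorem 5.** *Let $\mathcal K$ be a compact set of scenarios, at bounded or growing degree.*

*(a) If $\mathcal E(\mathcal K)>1$, some graph-only operator is informative in every scenario of $\mathcal K$.*

*(b) If $\mathcal E(\mathcal K)<1$, no graph-only operator is informative in every scenario of $\mathcal K$.*

*Sketch of proof of Theorems 4 and 5.* The matrix $B=S^\top R(w_n)S$ has $\|B\|_F^2=p$, and an informative operator needs $\theta\,\bar y^\top B\bar y\ge1-o(1)$. Given the graph, this is a linear constraint involving $\Gamma_\lambda=\mathbb E_\lambda[yy^\top\mid A]$. We show that $\frac1n\operatorname{Tr}(\Gamma_\lambda\Gamma_{\lambda'})\to1/(1-\lambda\lambda')$. The constraints are then compatible when a certain convex hull is far enough from the origin, and (7) measures that distance. See Appendices D and E. ∎

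For one scenario with $|\lambda|<1$, the critical feature strength is $\theta_\star(\lambda)=\sqrt{(1-\lambda^2)/c}$, the weak recovery threshold. For compact $\Lambda\subset(-1,1)$, define the *price of robustness* $\mathcal P(\Lambda)$ as the infimum of all $r>0$ for which one graph-only operator is informative at $(\lambda,r\theta_\star(\lambda))$ for every $\lambda\in\Lambda$.

**Corollary 6 (Price of robustness).** *With the minimum taken over probability measures on $\Lambda$,*
$$\mathcal P(\Lambda)^{-2}=\min_m\iint\frac{\sqrt{(1-\lambda^2)(1-\lambda'^2)}}{1-\lambda\lambda'}\,m(d\lambda)\,m(d\lambda').$$
*In particular,*
$$\mathcal P(\{0,\lambda\})=\sqrt{\frac2{1+\sqrt{1-\lambda^2}}},$$
*and, if $d\ge1$,*
$$\mathcal P([0,\bar\lambda])\sim\sqrt{\frac1{2\pi}\log\frac1{1-\bar\lambda}}\qquad(\bar\lambda\uparrow1).$$

The price depends on neither $c$ nor $d$. No graph-only operator stays within a constant factor of $\theta_\star$ on all of $[0,1)$.

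### 3.4 Message Passing Selected by the Node Feature Kernel

The obstruction in Theorem 5 arises because, for $|\lambda|<1$, the graph does not reliably reveal its own quality. The kernel $K=XX^\top$ supplies what is missing.

**Corollary 7.** *Let $\mathcal K$ be a compact set of scenarios with $\lambda^2+c\theta^2>1$. There are graph-only operators $S_1,\dots,S_J$ from Theorem 4(b), with functions $\psi^{(1)},\dots,\psi^{(J)}$, such that the operator $S_{\hat\jmath}$ with*
$$\hat\jmath\in\arg\max_j\big(\|S_jKS_j\|-\psi^{(j)}(1)\big)$$
*is informative in every scenario of $\mathcal K$.*

Hence every factor $r>1$ is attainable once the operator may depend on $K$. Together with Corollary 6, this separates kernel-dependent message passing from all graph-only message passing.

## 4 CONCLUSION

We have extended the deterministic equivalent of the random GCN to general operators and sparse graphs, and used it to find the limits of graph-only message passing. These limits are governed by one energy functional, and dependence on the node feature kernel lifts them.

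Several questions remain. Like the theorem we extend, our results concern $\tilde X\tilde X^\top$, and we do not claim them for the eigenvectors of the non-linear Gram matrix or for trained networks. Theorem 5 leaves the case $\mathcal E(\mathcal K)=1$ open. Finally, Corollary 7 uses the kernel to select an operator. We have not analysed the additive kernel of Seddik et al.

---

# Supplementary Material

## A RANDOM MATRIX AND RANDOM GRAPH BACKGROUND

We use four published results.

**Fact A** (Silverstein and Choi, 1995; Bai et al., 2007; Rubio and Mestre, 2011). Let $T\succeq0$ be deterministic, with bounded norm and limiting eigenvalue law $\rho$. Put
$$\psi(w)=w+\frac wc\int\frac{t\,\rho(dt)}{w-t},\qquad w_*=\inf\{w>\max\operatorname{supp}\rho:\psi'(w)>0\}.$$
For non-real $z$, the equation $\psi(w)=z$ has a unique solution $w(z)$ in the same half-plane. Almost surely,
$$(z-T^{1/2}ZZ^\top T^{1/2})^{-1}\leftrightarrow\frac{w(z)}z\,(w(z)-T)^{-1}.$$
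The support of the limiting eigenvalue law of $T^{1/2}ZZ^\top T^{1/2}$ has right endpoint $\psi(w_*+)$. Beyond this point, $w(z)$ continues analytically as the inverse of $\psi$ on $(w_*,\infty)$.

**Fact B** (Benaych-Georges et al., 2020). Let $N$ be symmetric, of order $O(n)$, with centred entries that are independent up to symmetry. Suppose that the entries are uniformly $o((\log n)^{-1/2})$, and that their variances are $O(1/n)$ with row sums at most $1+o(1)$. Then $\mathbb E\|N\|\le2+o(1)$.

**Fact C** (van der Hofstad, 2024, Chapter 3). Consider a block model with finitely many classes, limiting proportions $c_b>0$ and edge probabilities $(P_{ab}+o(1))/n$, where $P_{ab}>0$. The empirical law of its labelled $r$-balls converges in probability to the law of the $r$-ball of a tree. In this tree, a vertex of class $a$ has independent Poisson$(P_{ab}c_b)$ numbers of children of each class $b$.

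**Fact D** (Mossel et al., 2015, at bounded degree; Banerjee, 2018, at growing degree). If $|\lambda|<1$, the laws of the graph under $\mathbb P_\lambda$ and $\mathbb P_0$ are mutually contiguous.

The next two lemmas use standard methods, those of Gordon (1985) and Khorunzhy et al. (1996) respectively.

**Lemma 8.** *In the setting of Fact A, if $\max(w_*,\|T\|)\to w_1>0$, then $\|T^{1/2}Z\|^2\to\psi(w_1+)$ almost surely.*

*Proof.* Let $h\in\mathbb R^p$ and $g\in\mathbb R^n$ have independent $\mathcal N(0,1/p)$ entries. For unit vectors $x,v$ and $a=T^{1/2}x$, compare the processes $a^\top Zv$ and $\|a\|h^\top v+g^\top a$. The increment variance of the second exceeds that of the first by
$$\tfrac1p\Big((\|a\|-\|a'\|)^2+2\big(\|a\|\|a'\|-a^\top a'\big)(1-v^\top v')\Big)\ge0.$$
For $w>\|T\|$ we have $\|a\|^2+\|(w-T)^{1/2}x\|^2=w$. By Cauchy–Schwarz, the second process is therefore at most
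$$\sqrt w\,\big(\|h\|^2+g^\top T(w-T)^{-1}g\big)^{1/2}.$$
The Sudakov–Fernique inequality gives $\mathbb E\|T^{1/2}Z\|\le\sqrt{\psi(w)}+o(1)$ for every $w>w_1$. Gaussian concentration yields the upper bound.

If $w_1=w_*$, the lower bound follows from the endpoint in Fact A. If $w_1>w_*$, take the spectral measure of $T^{1/2}ZZ^\top T^{1/2}$ at a top eigenvector of $T$. Its Cauchy transform tends to $w(z)/\big(z(w(z)-w_1)\big)$, so its limit has an atom at $\psi(w_1)$. ∎

Let $g(z)$ be the Cauchy transform of $\nu_0$, so that $g+1/g=z$. By Stieltjes inversion, the transform of $\nu_\lambda$ is $g/(1-\lambda g)$.

**Lemma 9.** *Let $N$ be symmetric with zero diagonal and independent centred entries above it. Suppose that $|N_{ij}|\le\varepsilon_n\to0$ and $\max_{i\ne j}|n\mathbb EN_{ij}^2-1|\to0$. Then $G=(z-N)^{-1}\leftrightarrow g(z)I$ for non-real $z$. If $\varepsilon_n^2\log n\to0$, this holds almost surely, and $\|N\|\to2$ almost surely.*

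*The same holds for $\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$ when all off-diagonal entries of $N$ are independent.*

*Proof.* Fix unit vectors $a,b$ and put $x=Ga$, $x'=Gb$. Constants depend only on $z$. By the resolvent identity, varying $N_{ij}$ in $[-\varepsilon_n,\varepsilon_n]$ changes $|x_i|+|x_j|$ by a factor $1+O(\varepsilon_n)$, and likewise for $x'$.

Setting $N_{ij}$ to zero changes $a^\top Gb$ by at most
$$\varepsilon_n(|x_ix_j'|+|x_jx_i'|)+CN_{ij}^2(|x_i|+|x_j|).$$
Since $\mathbb EN_{ij}^4\le C\varepsilon_n^2/n$, the Efron–Stein inequality gives $\operatorname{Var}(a^\top Gb)=O(\varepsilon_n^2)$.

For the mean, start from $z\,a^\top Gb=a^\top b+\sum_{i,j}a_iN_{ij}x_j'$. Taylor expansion in $N_{ij}$ gives
$$\mathbb E[N_{ij}x_j']=\tfrac1n\mathbb E[G_{jj}x_i'+G_{ij}x_j']+o(\tfrac1n)\,\mathbb E(|x_i'|+|x_j'|),$$
uniformly in $i\ne j$. Moreover $\sum_{i,j}|a_i|(|x_i'|+|x_j'|)=O(n)$ and $a^\top Gx'=O(1)$. With $g_n=\frac1n\mathbb E\operatorname{Tr}G$, we obtain
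$$(z-g_n)\,\mathbb E\,a^\top Gb=a^\top b+o(1),$$
uniformly in $a,b$. Averaging over coordinate vectors gives $g_n(z-g_n)\to1$, and the sign of $\operatorname{Im}g_n$ selects the root $g$. This proves the claim for bilinear forms. By the singular value decomposition, $\frac1n\operatorname{Tr}DG$ is an average of $n$ such forms.

Now let $\varepsilon_n^2\log n\to0$. By Talagrand's inequality, a convex Lipschitz function of $N$ deviates from its median by a fixed amount with probability smaller than any power of $n$. Together with Fact B and the semicircle limit, this gives $\|N\|\to2$. For real $t>3$, the function
$$N\mapsto\sup_{\|v\|\le2}\{2a^\top v-v^\top(t-N)v\}$$
is convex and Lipschitz. It equals $a^\top(t-N)^{-1}a$ when $\|N\|\le5/2$. Borel–Cantelli, polarisation and Vitali's theorem give almost sure convergence.

For the block matrix, $j$ ranges over the half that does not contain $i$. The two diagonal blocks of $G$ have equal traces, so the computation is unchanged. ∎

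## B PROOF OF THEOREM 1

By conditioning, and by passing to almost surely convergent subsequences, we may take $(S,y)$ deterministic. Convergence of $\psi_n$ implies that $SS^\top$ has a limiting eigenvalue law. By Vitali's theorem, the four functions converge locally uniformly off $[0,w_0]$. Comparing the signs of $\psi_n'$ and $\psi'$ on either side of $w_*$ shows that
$$w_n-\max(w_*,\|S\|^2)\to0.\tag{8}$$

**Part (i).** Let $P=I-\bar y\bar y^\top$ and $r=X^\top\bar y$. Then $X=\bar yr^\top+PZ$, the vector $r$ is independent of $PZ$, and $\|r\|^2\to1+\theta$.

Take an independent $h\sim\mathcal N(0,I_p/p)$ and an orthogonal matrix $O=O(r,h)$ with $O^\top r/\|r\|=h/\|h\|$. By rotation invariance, $Z'=\bar yh^\top+PZO$ has the law of $Z$, and
$$\|XO-(I+\theta\bar y\bar y^\top)^{1/2}Z'\|\to0.$$
Up to a vanishing error in norm, $\tilde X\tilde X^\top$ is thus a Gaussian sample covariance matrix with population
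$$\Sigma=SS^\top+\theta S\bar y\bar y^\top S^\top.$$
This population has the same limiting eigenvalue law as $SS^\top$. Fact A and the Sherman–Morrison formula give (1). Gaussian concentration makes the deviation probabilities summable, so almost sure statements do not depend on the coupling. In particular,
$$\bar y^\top Q(z)\bar y\to\frac wz\Big(\gamma(w)+\frac{\theta\beta(w)^2}{1-\theta\alpha(w)}\Big).\tag{9}$$

**Part (ii).** For $w>\|S\|^2$, we have $\|\Sigma\|>w$ exactly when $\theta\alpha_n(w)>1$. The function $\alpha$ is either zero or strictly decreasing to zero. Hence $\max(w_*,\|\Sigma\|)$ tends to $w_1$ if $\theta>\theta_c$, and to $w_0$ otherwise. Lemma 8 gives the limit of $\ell_1$.

The matrices $SX$ and $SZ$ differ by rank one. So the second eigenvalue of $\tilde X\tilde X^\top$ is at most $\|SZ\|^2$, which tends to $\psi(w_0)$. For $\theta>\theta_c$ the eigenvalue $\ell_1$ is therefore isolated, and the alignment converges to the residue of (9) at $z=\psi(w_1)$. This residue is (2).

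**Part (iii).** Put $z=\psi(w)$. By (ii), the limit of $\ell_1$ lies in $[\psi(w_0),z)$, so (9) extends to this real $z$. We have
$$|\bar y^\top\hat y|^2\le(z-\ell_1)\,\bar y^\top Q(z)\bar y.$$
Since $\psi'\le1$, the first factor is at most $w-w_0+o(1)$. Since $\beta^2\le\alpha\gamma$ and $w\le z$, the limit (9) is at most $\gamma/(1-\theta\alpha)$. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 3

**Theorem 2(a).** Given the labels, $\tilde A=N+M+o(1)$ in norm, where $N$ satisfies Lemma 9 with $\varepsilon_n=1/\varsigma$. The Woodbury identity gives
$$(z-\tilde A)^{-1}\leftrightarrow gI+\sum_k\Big(\frac g{1-\omega_kg}-g\Big)v_kv_k^\top.$$
By the continuity theorem for Cauchy transforms and polarisation,
$$\phi(\tilde A)\leftrightarrow[\phi]\tag{10}$$
for bounded continuous $\phi$. The numbers $\bar y^\top[\phi]\bar y$ converge because the class proportions do. Applying (10) to the functions in the statement gives the four limits, and (1) becomes (4).

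Let $d/\log n\to\infty$ and $V=(v_1,v_2)$. The matrix $N+M$ has bounded norm. Its eigenvalues away from $[-2,2]$ are the zeros of
$$\det\big(I-\operatorname{diag}(\omega_1,\omega_2)V^\top(x-N)^{-1}V\big)=\prod_k(1-\omega_kg(x))+o(1),$$
where the error is locally uniform. Together with (10), this shows that the spectrum of $\tilde A$ converges in Hausdorff distance to the union of the supports of the limiting $\nu_{\omega_k}$. We may therefore truncate $f$, and $\|f(\tilde A)\|$ converges. Regularity follows from (8).

**Theorem 2(b).** The two quantities in (5) are averages over $i$ of functions of the labelled $r$-ball around $i$. These functions are bounded by a constant times the size of the ball. That size has a bounded second moment, by domination with a binomial branching process. Fact C and uniform integrability give (5).

Products and transposes of local matrices are local. Hence, for quasi-local $S$, all coefficients in the expansions of the four functions in $1/w$ converge. The underlying measures have uniformly bounded support and total variation, so they converge weakly. The last assertion follows from (8). ∎

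**Corollary 3.** Write $w=(1+\tau)^2/\tau$ with $|\tau|<1$, so that $g(\pm\sqrt w)=\pm\sqrt\tau$. Partial fractions and the transform $g/(1-\omega g)$ give, with $J=(I-\tau M^2)^{-1}$,
$$\Big[\frac1{w-x^2}\Big]=\frac\tau{1+\tau}J,\qquad\Big[\frac x{w-x^2}\Big]=\tau MJ,$$
$$\alpha=\tau+\tau(1+\tau)\lim\bar y^\top MJM\bar y,\qquad\psi=w(1+\tau/c).$$
Substituting into (4) and applying the Sherman–Morrison formula gives (6).

For a directed graph, apply the argument for (10) to $\left(\begin{smallmatrix}0&\tilde A\\\tilde A^\top&0\end{smallmatrix}\right)$. Its finite-rank part has eigenpairs $\big(\pm\omega_k,(v_k,\pm v_k)/\sqrt2\big)$, and $\nu_{-\omega}$ is the reflection of $\nu_\omega$. The diagonal blocks of an even function $\phi$ of this matrix are thus equivalent to $[\phi]$, as are the off-diagonal blocks of an odd function. All the limits above are unchanged, and so is the limit of $\|\tilde A\|$.

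Now let $M=\lambda\bar y\bar y^\top$. Then
$$\alpha=\frac{(1+\lambda^2)\tau}{1-\lambda^2\tau},\qquad\psi'(w)=1-\frac{2\tau^2}{c(1-\tau)},\qquad\frac{\beta^2}{|\alpha'(w)|}=\frac{\lambda^2(1-\tau^2)}{1+\lambda^2},$$
and $w\gamma=1+\alpha$. Let $\tau_*\in(0,1)$ solve $2\tau_*^2=c(1-\tau_*)$. By (8), $w_0$ corresponds to $\tau=\min(\tau_*,\lambda^{-2})$.

The equation $\theta\alpha=1$ reads $\tau=1/s$, and $s>\lambda^2$. Thus $\theta>\theta_c$ exactly when $1/s<\tau_*$, that is, when $cs(s-1)>2$. The reverse strict inequality gives $\theta<\theta_c$. The claims follow from Theorem 1, with $\tau=1/s$ in part (ii). ∎

## D THE POSTERIOR COVARIANCE OF THE LABELS

We first construct symmetric graph-only matrices $U_0=I,U_1,U_2,\dots$, depending on a cutoff $\Delta$. Each has bounded norm, and under $\mathbb P_\lambda$
$$\frac1n\operatorname{Tr}(U_jU_k)\to p_k\mathbf 1_{j=k},\qquad\bar y^\top U_k\bar y\to p_k\lambda^k.\tag{11}$$
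Here $p_0=1$, the numbers $p_k\in(0,1]$ do not depend on $\lambda$, and $p_k\to1$ as $\Delta\to\infty$.

*Growing degree.* Define the Chebyshev polynomials $u_k$ by $\sum_kt^ku_k(x)=(1-tx+t^2)^{-1}$. They are orthonormal for $\nu_0$. Evaluating the transform of $\nu_\lambda$ at $t+1/t$ gives $\nu_\lambda(u_k)=\lambda^k$. Let $U_k$ be $u_k$ applied to $\tilde A$ after clipping its eigenvalues to $[-\Delta,\Delta]$. For $\Delta\ge2+|\lambda|$, equation (10) gives (11) with $p_k=1$.

*Bounded degree.* Delete all edges at vertices of degree above $\Delta\ge2$. Let $d^{k/2}U_k$ be the indicator matrix of the pairs at distance exactly $k$ in the remaining graph. Its row sums are at most $\Delta^k$, so it is local. The limiting unlabelled tree is a Poisson$(d)$ Galton–Watson tree for every $\lambda$. Given this tree, $\mathbb E\,y_oy_v=(\lambda/\sqrt d)^k$ for $v$ at depth $k$. Hence (5) gives (11), where $p_kd^k$ is the expected number of depth-$k$ vertices still joined to the root. Monotone convergence gives $p_k\to1$.

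**Lemma 10.** *Let $\Gamma_\lambda=\mathbb E_\lambda[yy^\top\mid A]$, viewed as a function of $A$. For $|\lambda|,|\lambda'|<1$,*
$$\frac1n\operatorname{Tr}(\Gamma_\lambda\Gamma_{\lambda'})\to\frac1{1-\lambda\lambda'}$$
*under $\mathbb P_0$, and hence under every $\mathbb P_{\lambda''}$ with $|\lambda''|<1$.*

*Proof.* We show that $\Gamma_\lambda$ is close to $C_\lambda=\sum_{k\le L}\lambda^kU_k$.

*Step 1: a two-replica law.* Let $\mathcal L_y(A)=\mathbb P_\lambda(A\mid y)/\mathbb P_0(A)$, and let $\mathcal L$ be its average over $y$. Define
$$\tilde{\mathbb P}(y,y',A)=\mathcal Z_n^{-1}4^{-n}\,\mathcal L_y(A)\mathcal L_{y'}(A)\,\mathbb P_0(A),$$
where $\mathcal Z_n$ normalises. Under this law, given $A$, the vectors $y,y'$ are independent samples from the $\mathbb P_\lambda$-posterior. The graph has density $\mathcal L/\mathcal Z_n$ with respect to $\mathbb P_\lambda$.

Put $\zeta=y^\top y'/\sqrt n$ and $\lambda_n^2=\lambda^2(1-\varrho)/(1-d/n)$, which tends to $\lambda^2$. Summing over $A$, as in the second moment computation of Mossel et al. (2015), shows that $(y,y')$ has density $\Theta/\mathcal Z_n$ with respect to the uniform law, where
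$$\Theta=\prod_{i<j}\Big(1+\frac{\lambda_n^2}ny_iy_jy_i'y_j'\Big)=\exp\Big(\frac{\lambda_n^2}2(\zeta^2-1)-\frac{\lambda_n^4}4+O(1/n)\Big).$$
Under the uniform law, $\zeta$ is asymptotically standard normal and $\mathbb P(|\zeta|>t)\le2e^{-t^2/2}$. Since $\lambda^2<1$, the variables $(1+\zeta^2)\Theta$ are uniformly integrable. It follows that $\mathcal Z_n$ has a finite positive limit and that
$$\frac1n\tilde{\mathbb E}\|\Gamma_\lambda\|_F^2=\tilde{\mathbb E}\zeta^2\to\frac1{1-\lambda^2}.\tag{12}$$
It also follows that, under $\tilde{\mathbb P}$, each of the four values of $(y_i,y_i')$ has limiting frequency $1/4$.

*Step 2: (11) holds under $\tilde{\mathbb P}$.* Put $\epsilon=\lambda\varsigma/d$. Given $(y,y')$, the edges are independent with probabilities
$$\frac dn(1+\epsilon y_iy_j)(1+\epsilon y_i'y_j')\big(1+O(1/n)\big).$$
At bounded degree, Fact C gives a Poisson$(d)$ tree carrying two independent copies of the original labelling. Forgetting $y'$ leaves the original limit.

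At growing degree, $\epsilon\to0$ and $\tilde A=N+\lambda\bar y\bar y^\top+\lambda\bar y'\bar y'^\top+o(1)$ in norm. Here $N$ satisfies Lemma 9 and $\bar y^\top\bar y'\to0$. The argument for (10) again gives the eigenvalue law $\nu_0$ and the spectral measure $\nu_\lambda$ at $\bar y$. So (11) holds in both regimes.

*Step 3: conclusion.* We have $\frac1n\tilde{\mathbb E}\operatorname{Tr}(\Gamma_\lambda C_\lambda)=\tilde{\mathbb E}\,\bar y^\top C_\lambda\bar y$. By (11), (12) and bounded convergence,
$$\frac1n\tilde{\mathbb E}\|\Gamma_\lambda-C_\lambda\|_F^2\to\frac1{1-\lambda^2}-\sum_{k\le L}p_k\lambda^{2k}.$$
The right side tends to zero as $\Delta\to\infty$ and then $L\to\infty$.

Since $\mathbb P_\lambda(\mathcal L<\eta)\le\eta$, every graph event $E$ satisfies $\mathbb P_\lambda(E)\le\eta+\mathcal Z_n\tilde{\mathbb P}(E)/\eta$ for all $\eta>0$. Hence $\frac1n\|\Gamma_\lambda-C_\lambda\|_F^2\to0$ in $\mathbb P_\lambda$-probability, in the iterated limit over $n$, $\Delta$ and $L$. By Fact D the same holds under $\mathbb P_0$. Finally, (11) gives $\frac1n\operatorname{Tr}(C_\lambda C_{\lambda'})\to\sum_{k\le L}p_k(\lambda\lambda')^k$ under $\mathbb P_0$, and the lemma follows. ∎

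## E PROOFS OF THEOREMS 4 AND 5

**Theorem 4(a).** The number $w_n$ is a function of the graph, so by Fact D its limit $w_0$ does not depend on $\lambda$. Fix $w>w_0$. Let $B=S^\top R(w)S$ if $w_n\le(w+w_0)/2$, and $B=0$ otherwise. Then $\|B\|$ is bounded and $\|B\|_F^2\le p$.

Write $\alpha^\lambda$ for the function $\alpha$ under $\mathbb P_\lambda$. By bounded convergence,
$$\tfrac1n\operatorname{Tr}(B\Gamma_\lambda)=\mathbb E_\lambda[\bar y^\top B\bar y\mid A]\to\alpha^\lambda(w)$$
under $\mathbb P_\lambda$, and hence under $\mathbb P_0$. For finitely many real $m_j$ and $\lambda_j\in\Lambda$, Cauchy–Schwarz and Lemma 10 give
$$\Big|\sum_jm_j\alpha^{\lambda_j}(w)\Big|^2\le c\sum_{i,j}\frac{m_im_j}{1-\lambda_i\lambda_j}=c\sum_{k\ge0}\Big(\sum_jm_j\lambda_j^k\Big)^2.$$
Let $w\downarrow w_0$. The map $(\lambda^k)_{k\ge0}\mapsto1/\theta_c(\lambda)$ then extends to a linear functional on $\ell^2$ of norm at most $\sqrt c$. The Riesz representation theorem gives $(F_k)$.

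**Theorem 4(b).** We may assume $F_0>0$. Otherwise we replace $F_0$ by $|F_0|+\delta$ with $\delta>0$ small, which increases $F$ and keeps the norm condition.

Choose $\Delta\ge2+\sup_\Lambda|\lambda|$ so large that $\sum_kF_k^2/p_k<c$, and put
$$H=\sum_k\frac{F_k}{p_k}U_k.$$
This matrix has bounded norm. By (5), (10) and (11), its eigenvalue law converges to a measure $\rho$ that does not depend on $\lambda$, with mean $F_0$ and second moment below $c$. Its spectral measure at $\bar y$ converges to a measure $\rho_\lambda$ with mean $F(\lambda)$.

Choose $b>1$ with $b^2\int x_+^2\,d\rho=c$. With $H_+$ the positive part of $H$, define
$$S_F=\big(bH_+(I+bH_+)^{-1}\big)^{1/2}.$$
Then $\|S_F\|$ is bounded away from one and $S_FR(1)S_F=bH_+$. Hence $\psi'(1)=0$ and $w_n\to1$. By Theorem 2, $S_F$ is regular, and $\psi$ depends only on $\rho$. Moreover
$$\frac1{\theta_c(\lambda)}=b\int x_+\,d\rho_\lambda\ge F(\lambda).$$
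Since $0\preceq S_F\preceq I$, we have $\beta\ge\alpha$. For $\theta>\theta_c(\lambda)$ this gives $\beta(w_1)\ge1/\theta$, so the limit (2) is positive. ∎

**Theorem 5(a).** For a probability measure $m$ on $\mathcal K$, let
$$\mathcal E_L(m)=c\sum_{k\le L}\Big(\int\theta\lambda^k\,dm\Big)^2.$$
This increases with $L$. We claim that its limit is at least $\mathcal E(\mathcal K)$.

If $m$ charges $\{|\lambda|\ge1\}$, the even terms are bounded below and the limit is infinite. Otherwise, monotone convergence along odd $L$ shows that the limit is $\iint c\theta\theta'(1-\lambda\lambda')^{-1}\,dm\,dm$. The kernel is positive, and it is continuous on $\{|\lambda|\le r\}$ for $r<1$. Restricting $m$ to that set and approximating by finitely supported measures bounds the limit below by $m(|\lambda|\le r)^2\,\mathcal E(\mathcal K)$. Letting $r\uparrow1$ proves the claim.

The sets $\{m:\mathcal E_L(m)>1\}$ are thus an increasing open cover of the weakly compact set of probability measures on $\mathcal K$. So a single $L$ works for all $m$.

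Let $e\in\mathbb R^{L+1}$ be the point of minimal norm in the convex hull of the vectors $\theta(1,\lambda,\dots,\lambda^L)$, $(\lambda,\theta)\in\mathcal K$. Then $c\|e\|^2>1$. By minimality, $\theta\sum_ke_k\lambda^k\ge\|e\|^2$ on $\mathcal K$. Choose $t$ with $\|e\|^{-2}<t<\sqrt c/\|e\|$ and put $F_k=te_k$. Then
$$\sum_kF_k^2<c,\qquad\theta F(\lambda)>1\quad\text{on }\mathcal K.\tag{13}$$
By Theorem 4(b), $S_F$ is informative throughout $\mathcal K$.

**Theorem 5(b).** Let $S$ be any graph-only operator. Rescaling does not change $\hat y$, so assume $\|S\|=1$. Put $B=S^\top R(w_n)S$. Then $B\succeq0$ and $\|B\|_F^2=p$. Suppose that $S$ is informative at $(\lambda,\theta)$, where $|\lambda|<1$.

*Step 1: a uniform form of (3).* Fix $\varepsilon\in(0,1)$ and $\eta>0$. Consider all deterministic pairs $(S,y)$ with $\|S\|=1$ and $\theta\alpha_n(w_n)\le1-\varepsilon$. Uniformly over these pairs,
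$$\mathbb P_Z\Big(|\bar y^\top\hat y|^2>\frac\eta\varepsilon\gamma_n(w_n)+\eta\Big)\to0.\tag{14}$$
Otherwise we could choose a violating sequence and extract a regular subsequence. Since $\alpha_n$ and $\gamma_n$ are non-increasing, this would contradict (3) at $w=w_0+\eta$.

*Step 2: $\gamma_n(w_n)$ is bounded in probability.* We have $w_nR(w_n)=I+SS^\top R(w_n)$ and $w_n\ge1$, so $\|R(w_n)\|_F\le\sqrt n+\sqrt p$. Therefore
$$\mathbb E_\lambda[\gamma_n(w_n)\mid A]\le\tfrac1n(\sqrt n+\sqrt p)\|\Gamma_\lambda\|_F.$$
The right side is bounded in probability by Lemma 10, and the conditional Markov inequality gives the claim.

*Step 3: a necessary condition.* Let $\delta$ be as in the definition of an informative operator. By (14),
$$\mathbb P_\lambda\big(\theta\,\bar y^\top B\bar y\le1-\varepsilon\big)\le\mathbb P_\lambda\Big(\frac\eta\varepsilon\gamma_n(w_n)+\eta\ge\delta\Big)+o(1).$$
Letting $n\to\infty$ and then $\eta\to0$ shows that the left side tends to zero. Since $B\succeq0$,
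$$\frac\theta n\operatorname{Tr}(B\Gamma_\lambda)\ge(1-\varepsilon)\,\mathbb P_\lambda\big(\theta\,\bar y^\top B\bar y>1-\varepsilon\mid A\big)=1-\varepsilon-o(1).\tag{15}$$
This statement involves only the graph. By Fact D it also holds in $\mathbb P_0$-probability.

*Step 4: combining scenarios.* Suppose that $S$ is informative throughout $\mathcal K$, and take a finite family and weights as in (7). The matrix $B$ is the same function of the graph in every scenario. Under $\mathbb P_0$, inequality (15), Cauchy–Schwarz and Lemma 10 give
$$1-\varepsilon-o(1)\le\frac{\|B\|_F}n\Big\|\sum_jm_j\theta_j\Gamma_{\lambda_j}\Big\|_F\to\Big(\sum_{i,j}m_im_j\frac{c\,\theta_i\theta_j}{1-\lambda_i\lambda_j}\Big)^{1/2}.$$
Since $\varepsilon$ is arbitrary, $\mathcal E(\mathcal K)\ge1$. ∎

## F PROOFS OF COROLLARIES 6 AND 7

**Corollary 6.** For $\mathcal K=\{(\lambda,r\theta_\star(\lambda)):\lambda\in\Lambda\}$, the energy is $r^2$ times the stated minimum. Theorem 5 gives the first formula. For $\Lambda=\{0,\lambda\}$, equal weights are optimal and the minimum is $(1+\sqrt{1-\lambda^2})/2$.

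For the interval, substitute $\lambda=\tanh x$ with $x\in[0,T]$ and $T=\operatorname{artanh}\bar\lambda$. The kernel becomes $\operatorname{sech}(x-x')$. It is positive definite and has integral $\pi$ over $\mathbb R$. Write $\mathcal I(\cdot,\cdot)$ for the associated bilinear form on measures.

The uniform law on $[0,T]$ has energy at most $\pi/T$. Conversely, let $m'$ be uniform on $[-\sqrt T,T+\sqrt T]$. Then $\mathcal I(m',m')\le\pi/T$, while $\mathcal I(m,m')=(\pi+o(1))/T$ uniformly over probability measures $m$ on $[0,T]$. By Cauchy–Schwarz, $\mathcal I(m,m)\ge(\pi+o(1))/T$. Hence $\mathcal P\sim\sqrt{T/\pi}$, and $T\sim\frac12\log\frac1{1-\bar\lambda}$. ∎

**Corollary 7.** Each single scenario in $\mathcal K$ has energy greater than one. By (13), it admits a polynomial $F$ with $\sum_kF_k^2<c$ and $\theta F(\lambda)>1$. The second condition is open in $(\lambda,\theta)$, so finitely many polynomials cover $\mathcal K$. Let $S_1,\dots,S_J$ be their operators from Theorem 4(b).

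Fix a scenario in $\mathcal K$. By Theorem 1(ii), the score $\|S_jKS_j\|-\psi^{(j)}(1)$ has a positive limit if $\theta$ exceeds the threshold of $S_j$, and tends to zero otherwise. At least one limit is positive. With probability tending to one, $\hat\jmath$ is therefore the index of an operator above its threshold. Each of these finitely many operators is informative, so $S_{\hat\jmath}$ is informative. ∎
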